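\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\rec}{\mathrm{R}}
\newcommand{\sen}{\mathrm{S}}
\newcommand{\ia}{\mathrm{X}}
\newcommand{\ib}{\mathrm{Y}}

\title{A Short Proof of the Regret--Violation Trade-off\\ in Online Information Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Cacciamani, Castiglioni and Gatti on online information acquisition. The theorem says that, under bandit feedback and for every $\alpha\in[1/2,1]$, a receiver can efficiently achieve regret $\tilde O(T^{\alpha})$ together with incentive violation $\tilde O(T^{1-\alpha/2})$, and that this trade-off is tight. First, we obtain the upper bound from a multiplicative update whose regret analysis is a one-line potential estimate followed by Markov's inequality. Then, we obtain the lower bound by applying the same inequality to a likelihood ratio. Our upper bounds imply the original ones for all values of the parameters, and our lower bound holds with an absolute failure probability.
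\end{abstract}

\section{Introduction}

A decision maker often depends on information held by agents who have a stake in her decision. \citet{CCG23} model this situation with several \emph{senders}, who privately observe signals about a state of nature, and a \emph{receiver}, who commits to a rule that turns their reports into an action. No money changes hands, so the rule itself must make honesty worthwhile.

A receiver who does not know the game has to learn such a rule by playing. She then suffers \emph{regret} against the best incentive compatible (IC) rule, and she also accumulates some \emph{violation} of the IC constraints. The main theorem of \citet{CCG23}, made up of their Theorems~6.1 and~6.2, determines the trade-off between the two when only realized payoffs are observed. The published proof follows adaptive confidence intervals through all $T$ rounds for the upper bound, and uses a separate information-theoretic argument for the lower bound. This suggests a question:
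\begin{quote}
\emph{Can one elementary inequality account for both sides of the trade-off?}
\end{quote}

\subsection{Original Contribution}

We show that it can. Our only probabilistic tools are Hoeffding's inequality for i.i.d.\ variables, used once, and Markov's inequality for a product (Lemma~\ref{le:markov}), used once on each side.

For the upper bound (Theorem~\ref{th:upper}) we keep the exploration phase of \citet{CCG23}, and we freeze the estimated IC constraints when it ends. After that, the receiver shrinks the probability $x$ of the action just played to $x^2/(x+h)$, where $h$ is her scaled loss, and projects back onto the constraints. In one round, the exponential of the relative entropy to the optimum is multiplied by at most a factor with mean
\[
1-\eta\cdot(\text{regret of the round})+\eta^2\cdot(\text{number of actions}),
\]
where $\eta$ is the step size. The high-probability bound follows at once. Four components of the original proof disappear: confidence intervals at adaptively chosen sample sizes, with their union bound over rounds; the optimism argument; the sampling of deterministic mechanisms, with the Azuma--Hoeffding step that it requires; and the summation of confidence widths. The regret bound also sheds its $\log T$ factor and depends less on the size of the game.

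The original upper bound is stated for one particular algorithm. We treat the algorithm as part of the proof and replace it, so we prove that the guarantees are attainable in polynomial time and make no claim about the original algorithm. Ours solves one convex program per round, where the original solves one linear program.

For the lower bound (Theorem~\ref{th:lower}) we use a game in which one number, the probability of a mistake, determines the regret, the gain from lying and the information gathered. The proof needs neither Pinsker's inequality, nor the divergence decomposition, nor the conversion of a high-probability regret bound into a bound in expectation. That conversion leads the original proof to assume a failure probability $\delta\le T^{\alpha-1}/9$. Ours works with $\delta=1/16$.

\subsection{Related Works}

The closest work is \citet{CCG23}. From it we take the model, the exploration by constant mechanisms, the relaxed empirical constraints, and the observation that a deviation turns one mechanism into another. Our hard instances are a symmetric variant of its construction. We use none of its results without proof. The same frontier appears in sequential persuasion \citep{BCMGT22} and in Markov persuasion processes \citep{BSCMG24}, where it is also approached by exploration followed by optimism. Freezing estimates after exploration is a known device: \citet{CK21} run projected gradient descent on an estimated feasible set, and \citet{CFZ26} freeze payments while an optimistic allocation rule keeps learning. We know of no other proof of the theorem considered here.

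Our update belongs to the Exp3 family \citep{ACFS02}, and the projection inequality is due to \citet{Csi75}. The update amounts to exponential weights with a logarithmic transform of the importance-weighted loss. This transform, and the supermartingale argument of Lemma~\ref{le:markov}, appear in \citet{Neu15} and \citet{NB16}; see also \citet{SAAC24}. The two online analyses first bound the regret for estimated losses and then control several sums by separate concentration bounds. We instead apply Markov's inequality once, to the potential itself. Changing measure on an event where the likelihood ratio is bounded goes back at least to \citet{LR85}, and \citet{Agg26} uses a direct change of measure for a related trade-off with noisy constraints.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Game model.}
There are $n$ senders, one receiver, and finite sets $\Theta$, $S$ and $\A$ of states, signals and actions. A state $\theta$ is drawn from a prior. Given $\theta$, the senders observe i.i.d.\ signals, and each of them reports a signal. The receiver then takes an action $a$. She earns $u_\rec(a,\theta)\in[0,1]$, and every sender earns $u_\sen(a,\theta)\in[0,1]$.

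The \emph{class} of a signal profile is the vector $c$ whose entry $c[s]$ counts the occurrences of signal $s$. The set $\C$ of classes has at most $(n+1)^{|S|}$ elements. As in \citet{CCG23}, statements about running time treat $|S|$ as a constant. A (symmetric) \emph{mechanism} is an element of
\[
\Xi:=\Big\{\xi\in\mathbb{R}_{\ge0}^{\C\times\A}\;:\;\sum_{a\in\A}\xi[c,a]=1\ \text{ for all }c\in\C\Big\}.
\]
The row $\xi[c,\cdot]$ is the law of the action when the reports have class $c$. A mechanism is \emph{constant} if all its rows are equal. An example is the \emph{uniform} mechanism $\bar\xi\equiv1/|\A|$. Under truthful reporting, the expected utilities for $j\in\{\rec,\sen\}$ are
\[
U_j(\xi)=\xi^\top r_j,\qquad r_j[c,a]:=\mathbb{E}\big[u_j(a,\theta)\,\mathbf{1}[\text{the signals have class }c]\big].
\]

\paragraph{Incentive compatibility.}
Fix a nonempty set $\Phi$ of \emph{deviation functions} $\varphi:S\to S$. The constant functions give the \emph{ex-ante} notion of incentive compatibility, and the set of all functions gives the \emph{ex-interim} notion. Let $U_i^\varphi(\xi)$ be the expected utility of sender $i$ when she reports $\varphi(s)$ on observing $s$ and the other senders are truthful. A mechanism $\xi$ is \emph{$\varepsilon$-IC} if $U_i^\varphi(\xi)-U_\sen(\xi)\le\varepsilon$ for all $i$ and all $\varphi\in\Phi$. It is \emph{IC} if it is $0$-IC.

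A lie can be absorbed into the mechanism.\footnote{Proofs are deferred to the appendix.} Writing $e_s$ for the unit vector of signal $s$, define
\[
\xi^\varphi[c,a]:=\sum_{s:\,c[s]>0}\frac{c[s]}{n}\;\xi[c-e_s+e_{\varphi(s)},a].
\]

\begin{lemma}\label{le:dev}
The map $\xi\mapsto\xi^\varphi$ is linear, sends $\Xi$ into $\Xi$, and fixes every constant mechanism. Moreover, $U_i^\varphi(\xi)=U_\sen(\xi^\varphi)$ for every sender $i$.
\end{lemma}

In particular, constant mechanisms are IC. We denote by $\xi^\star$ a maximizer of $U_\rec$ among the IC mechanisms.\footnote{Mechanisms that depend on the whole profile of reports give no better benchmark. Relabeling the senders preserves both $U_\rec$ and incentive compatibility, and the average over all relabelings lies in $\Xi$.}

\section{Online Information Acquisition}\label{sec:online}

The game is repeated for $T$ rounds. The receiver knows $n$, $S$, $\A$ and $\Phi$, but not the prior, the law of the signals or the utility functions. In round $t$ she commits to a mechanism $\xi^t\in\Xi$, chosen on the basis of earlier rounds. A fresh state $\theta^t$ and fresh signals are drawn, and the signals are reported truthfully. If they have class $c^t$, she plays $a^t\sim\xi^t[c^t,\cdot]$. Under \emph{bandit feedback} she sees only the signals, her action, and the two payoffs $u_j^t:=u_j(a^t,\theta^t)$. Her cumulative regret and cumulative IC violation are
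\[
R^T:=\sum_{t=1}^T\big[U_\rec(\xi^\star)-U_\rec(\xi^t)\big],\qquad
V^T:=\sum_{t=1}^T\max_{\varphi\in\Phi}\big[U_\sen((\xi^t)^\varphi)-U_\sen(\xi^t)\big].
\]

All dependence between rounds will be handled by the following form of Markov's inequality.

\begin{lemma}\label{le:markov}
Let $Z_1,\dots,Z_N$ be positive integrable random variables adapted to a filtration $(\mathcal F_t)$, and let $z_t:=\mathbb{E}[Z_t\mid\mathcal F_{t-1}]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^N\log Z_t\le\sum_{t=1}^N(z_t-1)+\log\frac1\delta .
\]
\end{lemma}

\section{Online Information Acquisition with Bandit Feedback}\label{sec:bandit}

We first estimate the IC constraints, then give the algorithm and its guarantees, and finally show that the resulting trade-off is tight.

\subsection{Estimation of $r_\sen$}

Fix $\delta\in(0,1)$ and an integer $E\ge1$. The receiver begins by playing each action $a$ for $E$ rounds, whatever the reports are. These mechanisms are constant, so they add nothing to $V^T$. Let $\hat r[c,a]$ be the average of $u_\sen^t\,\mathbf{1}[c^t=c]$ over the $E$ rounds devoted to $a$, and define
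\begin{equation}\label{eq:polytope}
\hat\Xi:=\big\{\xi\in\Xi\;:\;(\xi^\varphi-\xi)^\top\hat r\le\nu\ \text{ for all }\varphi\in\Phi\big\},\qquad
\nu:=2|\C|\sqrt{\frac{\log(4|\C||\A|/\delta)}{2E}} .
\end{equation}
By Lemma~\ref{le:dev}, $\hat\Xi$ is a polytope that contains $\bar\xi$. It is computed once and never revised.

\begin{lemma}\label{le:est}
With probability at least $1-\delta/2$, the polytope $\hat\Xi$ contains $\xi^\star$ and all its elements are $2\nu$-IC.
\end{lemma}

\subsection{Algorithm}

For $\xi,w\in\Xi$, where $w$ has positive entries, let
\[
D(\xi,w):=\sum_{c\in\C}\sum_{a\in\A}\xi[c,a]\log\frac{\xi[c,a]}{w[c,a]},
\]
with $0\log0=0$. This is a sum of $|\C|$ relative entropies, so $D(\xi,w)\ge0$ and $D(\xi,\bar\xi)\le|\C|\log|\A|$.

\begin{algorithm}[ht]
\caption{Explore, freeze, reweight}\label{alg:main}
\begin{algorithmic}
\REQUIRE $T$, $E$, $\delta$
\STATE $L\gets|\C|\log|\A|+\log(2/\delta)$ and $\eta\gets\sqrt{L/(|\A|T)}$
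\STATE Play each action for $E$ rounds, stopping if the horizon is reached
\STATE Build $\hat\Xi$ as in \eqref{eq:polytope} and set $\xi^{|\A|E+1}\gets\bar\xi$
\FOR{$t=|\A|E+1,\dots,T$}
\STATE Use $\xi^t$ and observe $c^t$, $a^t$, $u_\rec^t$
\STATE $x\gets\xi^t[c^t,a^t]$ and $h\gets\eta(1-u_\rec^t)$
\STATE Obtain $w^t$ from $\xi^t$ by setting entry $(c^t,a^t)$ to $x^2/(x+h)$ and then normalizing row $c^t$
\STATE $\xi^{t+1}\gets\arg\min_{\xi\in\hat\Xi}D(\xi,w^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} stays inside $\hat\Xi$ after exploring, which controls the violation. By the next lemma, the projection that keeps it there never moves it away from a point of $\hat\Xi$. The regret analysis can therefore ignore the constraints.

\begin{lemma}\label{le:proj}
Let $P\subseteq\Xi$ be a closed convex set containing $\bar\xi$, let $w\in\Xi$ have positive entries, and let $w'$ minimize $D(\cdot,w)$ over $P$. Then $w'$ has positive entries, and $D(\xi,w')\le D(\xi,w)$ for all $\xi\in P$.
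\end{lemma}

\begin{theorem}\label{th:upper}
Let $\delta\in(0,1)$ and $E\in\{1,\dots,T\}$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
R^T&\le|\A|E+2\sqrt{|\A|\,T\,\big(|\C|\log|\A|+\log(2/\delta)\big)},\\
V^T&\le T|\C|\sqrt{8\log(4|\C||\A|/\delta)/E}.
\end{align*}
\end{theorem}

With $\Lambda:=\log(8T|\C||\A|/\delta)$, the bounds in Theorem~6.1 of \citet{CCG23} are
\[
R^T=O\big(|\A|E+|\C||\A|\sqrt{32T\Lambda}\big),\qquad V^T=O\big(T|\C|\sqrt{8\Lambda/E}\big).
\]
Since $L\le|\C|\Lambda$, our bounds never exceed the expressions inside $O(\cdot)$. The choice $E=\lfloor T^\alpha\rfloor$ with $\alpha\in[1/2,1]$ gives $R^T=O(T^\alpha)$ and $V^T=O(T^{1-\alpha/2})$. Computing the projections only approximately makes each round run in polynomial time, and adds at most $2$ to the regret bound (Appendix~\ref{app:time}).

\subsection{Lower Bound}

Suppose that the receiver wants her action to match the signal, and does not know whether the sender gains slightly from a mismatch. She can find out only by making mistakes, and each mistake costs her one unit. With regret at most $K$ she cannot detect a gain of order $1/\sqrt K$. If that gain is there, lying pays throughout the interaction.

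\begin{theorem}\label{th:lower}
Consider games with one sender, two signals and two actions, and let $\Phi$ contain a constant function. For every $T$, every $K\in(0,T/4]$ and every (possibly randomized) algorithm, there is such a game in which, with probability greater than $1/16$,
\[
R^T>K\qquad\text{or}\qquad V^T\ge\frac{T}{8\sqrt{K+1}} .
\]
\end{theorem}

The hypothesis on $\Phi$ covers both the ex-ante and the ex-interim notion. For $K=T^\alpha/4$ the second threshold is at least $T^{1-\alpha/2}/9$. Hence, for each $\alpha\in[1/2,1]$, no algorithm guarantees both $R^T=o(T^\alpha)$ and $V^T=o(T^{1-\alpha/2})$ with probability at least $15/16$. This is Theorem~6.2 of \citet{CCG23}, with $\delta=1/16$. As in that paper, guarantees are meant in the worst case over games, and the hard game depends on $T$.

\appendix

\section{Proofs Omitted from Sections~\ref{sec:prelim} and~\ref{sec:online}}

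\begin{proof}[Proof of Lemma~\ref{le:dev}]
Each row of $\xi^\varphi$ is a fixed convex combination of rows of $\xi$, which gives the first sentence. The signals are i.i.d.\ given $\theta$. Hence, given $\theta$ and the true class $c$, sender $i$ holds signal $s$ with probability $c[s]/n$. In that case her deviation produces the class $c-e_s+e_{\varphi(s)}$. So, given $(\theta,c)$, the action has law $\xi^\varphi[c,\cdot]$, exactly as under truthful reporting to $\xi^\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:markov}]
We have $\mathbb{E}[Z_te^{1-z_t}\mid\mathcal F_{t-1}]=z_te^{1-z_t}\le1$. Thus $\prod_tZ_te^{1-z_t}$ has expectation at most $1$, and it exceeds $1/\delta$ with probability at most $\delta$. Take logarithms.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:bandit}}

\subsection{Proof of Theorem~\ref{th:upper}}

\begin{proof}[Proof of Lemma~\ref{le:est}]
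Each $\hat r[c,a]$ is an average of $E$ i.i.d.\ variables in $[0,1]$ with mean $r_\sen[c,a]$. By the inequality of \citet{Hoe63}, it misses that mean by more than $\rho$ with probability at most $2e^{-2E\rho^2}$. Take $\rho=\nu/(2|\C|)$. A union bound over $(c,a)$ gives $\|\hat r-r_\sen\|_\infty\le\rho$ with probability at least $1-\delta/2$. Since $\|\xi^\varphi-\xi\|_1\le2|\C|$, the estimated gain $(\xi^\varphi-\xi)^\top\hat r$ is then within $\nu$ of the true gain $(\xi^\varphi-\xi)^\top r_\sen$, for all $\xi$ and $\varphi$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:proj}]
If $w'$ had a zero entry, the derivative of $D(\cdot,w)$ at $w'$ in the direction $\bar\xi-w'$ would be $-\infty$, contradicting minimality. So $w'$ is positive. The derivative in the direction $\xi-w'$ is nonnegative, and the entries of $\xi-w'$ sum to zero. Therefore
\[
0\le\sum_{c,a}\big(\xi[c,a]-w'[c,a]\big)\log\frac{w'[c,a]}{w[c,a]}=D(\xi,w)-D(\xi,w')-D(w',w)\le D(\xi,w)-D(\xi,w').\qedhere
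\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The exploration rounds contribute at most $T_0:=|\A|E$ to $R^T$ and nothing to $V^T$, so we may assume $T_0<T$. Condition on an outcome of these rounds for which the conclusion of Lemma~\ref{le:est} holds.

\medskip\noindent\textbf{IC violation.}
Every later mechanism lies in $\hat\Xi$. Hence $V^T\le2\nu T$, which is the stated bound.

\medskip\noindent\textbf{Regret.}
For $t>T_0$, Lemma~\ref{le:proj} and induction show that $\xi^t$ and $w^t$ are positive. Let $D_t:=D(\xi^\star,\xi^t)$. Fix a round $t>T_0$, let $x$ and $h\in[0,\eta]$ be as in the algorithm, and put $x^\star:=\xi^\star[c^t,a^t]$. The update divides one entry by $1+h/x$, and then divides its row by
\[
\sigma:=1-x+\frac{x^2}{x+h}=1-h+\frac{h^2}{x+h}.
\]
The first expression shows that $\sigma\le1$, and the second that $\sigma\le1-h+\eta^2/x$. By Lemma~\ref{le:proj} and Bernoulli's inequality $(1+y)^{x^\star}\le1+x^\star y$,
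\begin{equation}\label{eq:step}
e^{D_{t+1}-D_t}\le e^{D(\xi^\star,w^t)-D_t}
=\sigma\Big(1+\frac hx\Big)^{x^\star}
\le\sigma+\frac{x^\star h}{x}
\le1-h+\frac{x^\star h}{x}+\frac{\eta^2}{x}=:Z_t .
\end{equation}
Write $\mathbb{E}_t$ for expectation given the earlier rounds. Given also $(\theta^t,c^t)$, the action has law $\xi^t[c^t,\cdot]$, so a factor $1/x$ turns the average over actions into a plain sum. Thus
\[
\mathbb{E}_t[h]=\eta\big(1-U_\rec(\xi^t)\big),\qquad
\mathbb{E}_t\Big[\frac{x^\star h}{x}\Big]=\eta\big(1-U_\rec(\xi^\star)\big),\qquad
\mathbb{E}_t\Big[\frac1x\Big]=|\A|,
\]
and so $\mathbb{E}_t[Z_t]-1=\eta^2|\A|-\eta\big(U_\rec(\xi^\star)-U_\rec(\xi^t)\big)$.

Let $R'$ be the regret of the rounds $t>T_0$. By \eqref{eq:step} and Lemma~\ref{le:markov}, with conditional probability at least $1-\delta/2$,
\[
-|\C|\log|\A|\le D_{T+1}-D_{T_0+1}\le\sum_{t>T_0}\log Z_t\le\eta^2|\A|T-\eta R'+\log\frac2\delta .
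\]
This rearranges to $R'\le L/\eta+\eta|\A|T=2\sqrt{|\A|TL}$. The two failure probabilities add up to at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
Let $S=\A=\{0,1\}$ and $\varepsilon:=1/\sqrt{K+1}$. The state is a pair $(s,b)$ of independent bits, where $s$ is uniform, and the sender observes $s$. The payoffs are
\[
(u_\rec,u_\sen)=(1,\tfrac12)\ \text{ if }a=s,\qquad(u_\rec,u_\sen)=(0,b)\ \text{ if }a\ne s.
\]
The bit $b$ has mean $1/2$ in game $\ia$ and mean $(1+\varepsilon)/2$ in game $\ib$. Let $m(\xi)$ be the probability that $a\neq s$ under truthful reporting to $\xi$, which is the same in both games. Put $M:=\sum_tm(\xi^t)$.

\medskip\noindent\textbf{Regret and IC violation.}
In $\ia$ we have $U_\sen\equiv1/2$, so every mechanism is IC. Since $U_\rec=1-m$, this gives $R^T=M$. In $\ib$ we have $U_\sen=(1+\varepsilon m)/2$. A constant deviation $\varphi$ makes the action independent of $s$, so $m(\xi^\varphi)=1/2$ for every $\xi$. Hence, in $\ib$,
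\begin{equation}\label{eq:viol}
V^T\ge\frac\varepsilon2\Big(\frac T2-M\Big),\quad\text{which is at least }\frac{\varepsilon T}{8}\text{ when }M\le K .
\end{equation}
If $\mathbb{P}_\ia(M>K)>1/16$, then game $\ia$ proves the theorem. Assume otherwise.

\medskip\noindent\textbf{Change of measure.}
Consider the transcript formed by the algorithm's random seed and all its observations. The two games differ only in the law of $b$, which is revealed exactly when $a^t\ne s^t$. So the likelihood ratio of the transcript is
\[
\frac{d\mathbb{P}_\ia}{d\mathbb{P}_\ib}=\prod_{t=1}^TZ_t,\qquad Z_t:=\frac{1}{1+\varepsilon(2u_\sen^t-1)} .
\]
In $\ia$, given the seed and the earlier rounds, $Z_t$ takes each of the values $1/(1\pm\varepsilon)$ with probability $m(\xi^t)/2$, and otherwise equals $1$. Its conditional mean is therefore
\[
1+m(\xi^t)\,\frac{\varepsilon^2}{1-\varepsilon^2}=1+\frac{m(\xi^t)}{K}.
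\]
By Lemma~\ref{le:markov}, $\prod_tZ_t\le2e^{M/K}$ with $\mathbb{P}_\ia$-probability at least $1/2$. Thus the event $G:=\{M\le K\text{ and }\prod_tZ_t\le2e\}$ has $\mathbb{P}_\ia(G)\ge7/16$, and
\[
\mathbb{P}_\ib(M\le K)\ge\mathbb{P}_\ib(G)\ge\frac{\mathbb{P}_\ia(G)}{2e}\ge\frac{7}{32e}>\frac1{16}.
\]
By \eqref{eq:viol}, game $\ib$ proves the theorem.
\end{proof}

\subsection{Running Time}\label{app:time}

The only step of Algorithm~\ref{alg:main} without a closed form is the projection, a convex program with $|\C||\A|$ variables and $|\Phi|\le|S|^{|S|}$ explicit IC constraints. To allow for finite precision, add the constraints $\xi[c,a]\ge\kappa:=1/(|\A|T)$ to $\hat\Xi$. Then accept any feasible point within sup-distance $\kappa\eta/(|\C|T)$ of the exact projection.

The objective is $1$-strongly convex, and the feasible set contains a ball of inverse-polynomial radius around $\bar\xi$ in the affine hull of $\Xi$. The ellipsoid method \citep{GLS88} therefore finds such a point in time polynomial in the input size and $\log T$.

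The violation bound is unaffected. For the regret, run the same proof with $\xi^\circ:=(1-1/T)\xi^\star+\bar\xi/T$ in place of $\xi^\star$. This mechanism is feasible whenever $\xi^\star\in\hat\Xi$, and the substitution costs at most $1$. The logarithm is $(1/\kappa)$-Lipschitz on $[\kappa,1]$, so each inexact projection changes $D(\xi^\circ,\cdot)$ by at most $\eta/T$. Over all rounds, this adds at most $1$ more to the regret bound.

\end{document}
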